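\documentclass[11pt,a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\numberwithin{equation}{section}
\usepackage[margin=2.5cm]{geometry}
\usepackage{enumitem}
\usepackage[round,authoryear]{natbib}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Rp}{\R_{+}}
\newcommand{\Cx}{\mathbb{C}}
\newcommand{\Hp}{\mathbb{H}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Gc}{\mathcal{G}}
\newcommand{\im}{\mathrm{i}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\eps}{\varepsilon}
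\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\step}[1]{\par\smallskip\noindent\textbf{#1}}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}

\begin{document}

\title{Minimax Rates for Dividing\\ Multivariate Generalized Gamma Convolutions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A multivariate generalized gamma convolution (MGGC) is, for every $m$, the sum
of $m$ independent and identically distributed pieces. We determine how well
the law of one piece can be estimated from $N$ observations of the sum in
dimension $d$, with no assumption on the Thorin measure. For the distribution
functions of all nonnegative portfolios of the piece, the minimax rate is
$(d/N)^{1/m}$ up to logarithms when $m\geq4$. This is twice the exponent known
for grouped data. For every $m$ and fixed $d$, the exponent is the value of an
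extremal problem for bounded holomorphic functions on the slit plane. For the
joint distribution function in dimension $d\geq2$ the exponent drops to exactly
$1/(2m)$, and over all infinitely divisible laws no polynomial rate is possible.
A single fitted gamma convolution attains both MGGC rates for all $m$.
\end{abstract}

% =====================================================================
\section*{Introduction}
% =====================================================================

Generalized gamma convolutions come from a question of \citet{Thorin1977}: can a
lognormal loss be written as a sum of arbitrarily many independent and
identically distributed (i.i.d.) pieces? The same question motivates their use
in statistics. To split a yearly loss into quarterly or monthly losses, one fits
a Thorin measure $\nu$ and replaces it by $u\nu$, with $u=1/4$ or $u=1/12$
\citep{LFN2022}. Several ways of fitting $\nu$ are now available, among them the
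kernel Stein estimator of \citet{GMM2026}. Their guarantees concern the observed
law, or the parameters of a model with finitely many separated atoms. They give
no rate for the pieces over the whole class. The aim of this paper is to find
the optimal rate.

We work on the entire MGGC class, without any condition on moments, smoothness,
or the number and position of the atoms. Errors are measured in Kolmogorov
distance. There are three answers.
\begin{enumerate}[label=(\roman*)]
\item For all nonnegative portfolios of the $u$-piece simultaneously, the
minimax risk in fixed dimension is $N^{-\gamma(u)+o(1)}$, where $\gamma(u)$ is
the best exponent in a weighted two-constants inequality. We have
$\gamma(u)>u/2$ for $u<1$. For $u\leq1/4$ we have $\gamma(u)=u$, and the risk is
$(d/N)^{u}$ up to a power of $\log(eN/d)$, uniformly in $d$. Uniformly
consistent division into $m$ pieces is possible if and only if
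$m=o(\log(N/d))$ (Theorem~\ref{thm:portfolio}).
\item For the joint distribution function of the $u$-piece in dimension
$d\geq2$, the minimax risk is $N^{-u/2+o(1)}$ (Theorem~\ref{thm:joint}).
\item If the law is only known to be infinitely divisible, the minimax risk
exceeds every negative power of $N$ for large $N$, for every $u<1$
(Proposition~\ref{prop:id}).
\end{enumerate}

Section~\ref{sec:mggc} sets up the problem and discusses earlier work, and
Section~\ref{sec:tools} lists the classical tools we use.
Section~\ref{sec:exponent} defines and evaluates the exponent $\gamma$.
Section~\ref{sec:stability} proves deterministic H\"older inequalities between
two MGGC laws and their pieces. Section~\ref{sec:minimax} constructs the
estimator and proves the upper and lower bounds. Section~\ref{sec:applications}
draws consequences for the division of losses. Two Fourier lemmas are proved in
the Appendix.

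% =====================================================================
\section{Background on MGGC and their pieces}
\label{sec:mggc}
% =====================================================================

The univariate class is studied in \citet{Bondesson1992} and its multivariate
version in \citet{Bondesson2009}. Consistent estimators were built from Laguerre
expansions by \citet{LMMR2021}, from random projections by \citet{Laverny2022},
and from a Stein operator by \citet{GMM2026}. The last paper also reports
experiments in which the marginal quantile error hardly depends on the dimension
or on the number of atoms. The division of a loss through a fitted Thorin
measure, and the word \emph{piece}, are taken from \citet{LFN2022}.

The closest statistical results concern \emph{grouped data}, where one observes
sums of $m$ copies of a real variable and estimates its density
\citep{LintonWhang2002,Meister2007,DuvalKappus2017}. The estimators invert an
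$m$-th root of the empirical characteristic function. On classes defined by
two-sided bounds on the decay of that function, Meister and Duval and Kappus
obtain rates in $L^2$ norm which are optimal up to logarithms and which are at
best of order $N^{-1/(2m)}$. Duval and Kappus point out that their method also
applies to a L\'evy process observed at low frequency, a setting in which most
work aims at the L\'evy measure \citep{NeumannReiss2009}. Our loss is different,
our bounds require no decay or moment condition and hold in every dimension, and
we show that the Thorin structure changes the exponent.

\subsection{Multivariate generalized gamma convolutions}

\begin{definition}[The class $\Gc_d$ and its pieces]
A \emph{Thorin measure} is a positive measure $\nu$ on $\Rp^d\setminus\{0\}$
such that $\int\log(1+\|s\|)\,\nu(\mathrm ds)<\infty$. The law $P_\nu$ on
$\Rp^d$ is defined by its Laplace transform
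\[
 L_\nu(z)=\E e^{-\ip zX}=e^{-\psi_\nu(z)},\qquad
 \psi_\nu(z)=\int\log(1+\ip sz)\,\nu(\mathrm ds),\qquad \Re z_j\geq0 .
\]
The set of these laws is $\Gc_d$. For $P=P_\nu$ and $0<u\leq1$, the
\emph{$u$-piece} of $P$ is $P^u=P_{u\nu}$.
\end{definition}

Here $\ip\cdot\cdot$ is bilinear and $s$ is a scale, not a rate. The sum of $m$
independent vectors with law $P^{1/m}$ has law $P$. If
$\nu=\sum_{j\leq n}\alpha_j\delta_{s_j}$, then $P_\nu$ is the \emph{finite gamma
convolution} given by $\sum_j Z_js_j$, where the $Z_j\sim\Gamma(\alpha_j,1)$ are
independent. Finite gamma convolutions are weakly dense in $\Gc_d$.

We write $\varphi_P$ for the characteristic function of $P$, and $P_{[w]}$ for
the law of $\ip wX$. For a \emph{portfolio} $w\in\Rp^d$, the law $P_{[w]}$
belongs to $\Gc_1$ and $(P^u)_{[w]}=(P_{[w]})^u$. When $d=1$, the function
$\psi_\nu$ extends holomorphically to the slit plane. We put
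\[
 \Omega=\Cx\setminus(-\infty,0],\qquad \Hp=\{z\in\Cx:\Re z\geq0\}.
\]

\subsection{Losses and minimax risks}

For probability measures $P,Q$ on $\R^d$, let
\[
 d_K(P,Q)=\sup_{x\in\R^d}|P(X\leq x)-Q(X\leq x)|,\qquad
 d_+(P,Q)=\sup_{w\in\Rp^d}d_K(P_{[w]},Q_{[w]}),
\]
where $X\leq x$ is read coordinatewise. The two losses agree when $d=1$.

\begin{definition}[Minimax risks]
Given an i.i.d.\ sample $X_1,\dots,X_N$ from $P$, set
\[
 R^+_{N,d}(u)=\inf_{\widehat Q}\sup_{P\in\Gc_d}\E\,d_+(\widehat Q,P^u),\qquad
 R^K_{N,d}(u)=\inf_{\widehat Q}\sup_{P\in\Gc_d}\E\,d_K(\widehat Q,P^u).
\]
The estimator $\widehat Q$ may be any probability measure on $\R^d$ computed
from the sample.
\end{definition}

The letters $c,C$ denote positive constants that may change from line to line.
They are absolute unless a dependence is indicated.

% =====================================================================
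\section{Background on harmonic measure and minimax bounds}
\label{sec:tools}
% =====================================================================

Inequalities of Hadamard type have been used before to find the exponents of
statistical extrapolation problems. See \citet{PSW2017} for population recovery,
and \citet{Eriksson2026} for a use of harmonic measure in the unseen species
problem. We need the following form \citep[Section~4.3]{Ransford1995}.

\begin{proposition}[Two-constants theorem]
\label{prop:two}
Let $U\subset\Cx$ be a domain whose complement contains a half-line. Let $g$ be
holomorphic on $U$, with $|g|\leq M_1$ on $U$ and $\limsup|g|\leq M_0$ at every
point of a Borel set $S\subset\partial U$. Then
$|g(z)|\leq M_0^{\omega}M_1^{1-\omega}$, where $\omega$ is the harmonic measure
of $S$ in $U$ seen from $z$.
\end{proposition}

Let $P_N$ be the empirical measure of the sample, and define
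\[
 D(P,Q)=\sup_H\bigl|\sqrt{P(H)}-\sqrt{Q(H)}\bigr|,
\]
where $H$ runs over the closed half-spaces of $\R^d$.

\begin{proposition}[Relative deviations]
\label{prop:vc}
For any law $P$ on $\R^d$ and $N\geq d$, with probability at least $1-2d/N$,
\[
 D(P_N,P)\leq C\sqrt{(d/N)\log(eN/d)}.
\]
\end{proposition}

\begin{proof}
By the inequality of Vapnik and Chervonenkis \citep[Theorem~5.1]{BBL2005}, with
probability at least $1-2\delta$ every $H$ satisfies
\[
 |P_N(H)-P(H)|\leq2\sqrt{\max(P_N(H),P(H))\,\log(4\Sigma/\delta)/N}.
\]
Here $\Sigma\leq(2eN/(d+1))^{d+1}$ is the largest number of subsets that
half-spaces cut out of $2N$ points. Take $\delta=d/N$.
\end{proof}

We write $d_H^2(P,Q)=\int(\sqrt{\mathrm dP}-\sqrt{\mathrm dQ})^2$. This quantity
is jointly convex. It is at most the Kullback--Leibler divergence, the $\chi^2$
divergence, and twice the total variation distance. All our lower bounds use
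Assouad's lemma \citep[Section~2.7]{Tsybakov2009}, whose case $k=1$ is Le Cam's
two-point bound.

\begin{proposition}[Assouad's lemma]
\label{prop:assouad}
Let $(P_\theta)_{\theta\in\{0,1\}^k}$ be laws and let $(T_\theta)$ be points of
a space with a pseudometric $\rho$. Suppose that
$\rho(T_\theta,T_{\theta'})\geq\alpha\|\theta-\theta'\|_1$ for all
$\theta,\theta'$, and that $Nd_H^2(P_\theta,P_{\theta'})\leq1/4$ whenever
$\|\theta-\theta'\|_1=1$. Then every estimator based on $N$ observations
satisfies $\max_\theta\E_\theta\,\rho(\widehat T,T_\theta)\geq\alpha k/8$.
\end{proposition}

% =====================================================================
\section{The division exponent}
\label{sec:exponent}
% =====================================================================

In this section $d=1$. The data determine $\psi_\nu(z)$ with an accuracy that
depends on $z\in\Hp$. We first quantify this accuracy, and then ask how much of
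it analytic continuation carries over to the imaginary axis.

\subsection{The noise function}

\begin{definition}[Noise function]
For a Thorin measure $\nu$ on $(0,\infty)$ and $z\in\Hp$, let
\begin{equation}
 V_\nu(z)=\Re\psi_\nu(z)-\tfrac12\psi_\nu(2\Re z)
 =\frac12\int\log\Bigl(1+\frac{s^2|z|^2}{1+2s\Re z}\Bigr)\nu(\mathrm ds).
 \label{eq:V}
\end{equation}
\end{definition}

Thus $e^{2V_\nu(z)}=\E|e^{-zX}|^2/|\E e^{-zX}|^2$, so the empirical Laplace
transform has relative standard error at most $N^{-1/2}e^{V_\nu(z)}$. On the
imaginary axis, $e^{-V_\nu(\im t)}=|\varphi_{P_\nu}(t)|$.

\begin{lemma}
\label{lem:V}
The function $V=V_\nu$ is continuous on $\Hp$ and nondecreasing along rays from
$0$. For $z,z'\in\Hp\setminus\{0\}$ and $t>0$:
\begin{enumerate}[label=(\roman*)]
\item if $\Re z'\geq\Re z$ and $|z'|\leq r|z|$ with $r\geq1$, then
$V(z')\leq r^2V(z)$;
\item if $\zeta=t/z$ satisfies $\Re\zeta\geq1/2$ and $|\zeta|^2\geq2$, then
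$V(z)\leq V(\im t)/2$;
\item if $|z|\geq2t$, then $V(z)\geq V(\im t)/2$; hence $V(z)\to\infty$ as
$|z|\to\infty$ when $\nu\neq0$;
\item $\int\min(1,s^2|z|^2)\,\nu(\mathrm ds)\leq8V(z)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Continuity, monotonicity and (i) can be read from \eqref{eq:V}. For (ii) and
(iii), rescale so that $t=1$. The integrand in \eqref{eq:V} at $z$, and half of
the integrand at $\im$, are respectively
\[
 \log\Bigl(1+\frac{s^2}{|\zeta|^2+2s\Re\zeta}\Bigr)\qquad\text{and}\qquad
 \log\Bigl(1+\frac{s^2}{1+\sqrt{1+s^2}}\Bigr).
\]
The first denominator is at least $2+s$ in case (ii) and at most $1/4+s$ in case
(iii). The second lies between these two numbers. For (iv), put $y=s|z|$. The
integrand is at least $\log(1+y^2/(1+2y))\geq\min(1,y^2)/4$.
\end{proof}

\begin{remark}[Relation with the Stein operator]
The operator of \citet{GMM2026} sends $x\mapsto e^{-zx}$ to
$x\mapsto(x-\psi_\nu'(z))e^{-zx}$. By Bochner's theorem, a translation-invariant
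kernel averages the squared means of these functions over imaginary $z$.
Property (ii) says that suitable $z$ with positive real part halve the noise
exponent. This is the source of the gain over $u/2$.
\end{remark}

\subsection{A weighted two-constants inequality}

Let $\mathcal B$ be the set of holomorphic functions $f$ on $\Omega$ that are
real on $(0,\infty)$ and satisfy $|f|\leq1$. For $f\in\mathcal B$, put
\[
 \|f\|_\nu=\sup_{z\in\Hp\setminus\{0\}}|f(z)|\,e^{-V_\nu(z)}\in[0,1].
\]

\begin{definition}[Division exponent]
For $0<u\leq1$, let
\begin{equation}
 \gamma(u)=\inf\frac{uV_\nu(\im)-\log|f(\im)|}{-2\log\|f\|_\nu},
 \label{eq:gamma}
\end{equation}
where $\nu\neq0$ is a Thorin measure and $f\in\mathcal B$ satisfies
$0<\|f\|_\nu<1$.
\end{definition}

In other words, $\gamma(u)$ is the largest number such that
\begin{equation}
 |f(\im)|\,e^{-uV_\nu(\im)}\leq\|f\|_\nu^{2\gamma(u)}
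 \qquad\text{for all $f\in\mathcal B$ and all $\nu$.}
 \label{eq:weighted}
\end{equation}
The case $\nu=0$ is included because $\gamma\leq1/2$, by the next result.

\begin{theorem}[Value of the exponent]
\label{thm:gamma}
The function $\gamma$ is concave, and
\[
 \gamma(u)=u\quad\text{for }0<u\leq\tfrac14,\qquad
 \frac{1+2u}6\leq\gamma(u)\leq\min\Bigl(u,\frac{u^{1/5}}2\Bigr)
 \quad\text{for }\tfrac14\leq u\leq1 .
\]
\end{theorem}

\begin{proof}
Concavity holds because $\gamma$ is an infimum of affine functions.

\step{Step 1: lower bounds.}
Consider the half-lines $S_0=(-\infty,0]$ and $S_1=1+\im[1,\infty)$. The
reflection $x+\im y\mapsto(1-y)+\im(1-x)$ exchanges them and fixes $\im$. Hence
each has harmonic measure $1/2$ in $\Cx\setminus(S_0\cup S_1)$, seen from $\im$.
For $f\in\mathcal B$, let $g(\zeta)=f(1/\zeta)$. Lemma~\ref{lem:V}(ii) gives
$|g|\leq\|f\|_\nu e^{V_\nu(\im)/2}$ on $S_1$. Since
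$|g(\im)|=|f(-\im)|=|f(\im)|$, Proposition~\ref{prop:two} yields
\[
 |f(\im)|\,e^{-V_\nu(\im)/4}\leq\|f\|_\nu^{1/2}.
\]
For $u\leq1/4$, raise this to the power $4u$ and use $|f(\im)|\leq|f(\im)|^{4u}$.
We get $\gamma(u)\geq u$. Also $\gamma(1)\geq1/2$, because $\im\in\Hp$.
Concavity gives the lower bound on $[1/4,1]$.

\step{Step 2: $\gamma(u)\leq u$.}
Take $\nu=\delta_s$ and $f(z)=\sqrt z/(1+\sqrt z)$. Then $|f(z)|^2\leq|z|$ and
\[
 e^{-2V_\nu(z)}=\frac{1+2s\Re z}{|1+sz|^2}\leq\frac2{s|z|}.
\]
So $\|f\|_\nu^2\leq2/s$, and the ratio in \eqref{eq:gamma} is at most
$(u\log s+C)/\log(s/2)$ for $s>2$. Let $s\to\infty$.

\step{Step 3: $\gamma(u)\leq u^{1/5}/2$.}
Take $f(z)=\exp(-2\sqrt2\,u\,z^{-1/2})$ and $\nu=s^{-2}\delta_s$, and let
$s\to0$. On $\Hp$ we have $-\log|f(z)|\geq2u|z|^{-1/2}$, with equality on the
imaginary axis. Moreover $V_\nu(z)\to|z|^2/2$ locally uniformly, and $V_\nu$ is
nondecreasing along rays. Therefore
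\[
 -\log\|f\|_\nu\longrightarrow\min_{r>0}\bigl(2ur^{-1/2}+r^2/2\bigr)
 =\tfrac52u^{4/5}.
\]
The numerator in \eqref{eq:gamma} tends to $5u/2$.
\end{proof}

% =====================================================================
\section{Stability of the pieces}
\label{sec:stability}
% =====================================================================

We now show that two laws of $\Gc_d$ which are close for $D$ have close pieces.
Nothing in this section is random. We use twice the following way of choosing a
branch of the logarithm. Let $h\colon[0,1]\to\Cx$ be continuous with $h(0)=0$,
and let $\eta\leq1/2$. Then
\begin{equation}
 \min_\pm|e^{\pm h(r)}-1|\leq\eta\ \text{ for all }r
 \qquad\Longrightarrow\qquad|h(1)|\leq2\eta .
 \label{eq:log}
\end{equation}
Indeed $h(r)$ stays within $2\eta\leq1$ of $2\pi\im\mathbb Z$, so by continuity
it stays within $2\eta$ of $0$.

\subsection{The joint distribution function}

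Write $\Delta(P,Q)=\sup_t|\varphi_P(t)-\varphi_Q(t)|$. For general laws, neither
of $\Delta$ and $d_K$ controls the other. On the Thorin class they are
equivalent up to logarithms.

\begin{lemma}
\label{lem:KtoF}
Let $P,Q\in\Gc_d$ and $w\in\R^d$. If $d_K(P_{[w]},Q_{[w]})\leq\delta\leq1$, then
$\Delta(P_{[w]},Q_{[w]})\leq C\delta\log(e/\delta)$.
\end{lemma}

\begin{lemma}
\label{lem:FtoK}
Let $P,Q\in\Gc_d$. If $\Delta(P,Q)\leq\eta\leq1$, then
$d_K(P,Q)\leq C_d\,\eta\log^d(e/\eta)$.
\end{lemma}

\begin{proof}
See Appendices~\ref{app:KtoF} and~\ref{app:FtoK}.
\end{proof}

\begin{theorem}[Stability in dimension $d$]
\label{thm:stab-d}
Let $P,Q\in\Gc_d$ with $D(P,Q)\leq\eps\leq1$. For all $0<u\leq1$,
\begin{equation}
 \Delta(P^u,Q^u)\leq C\bigl(\eps\log(e/\eps)\bigr)^u,\qquad
 d_K(P^u,Q^u)\leq C_d\,\eps^u\log^{d+1}(e/\eps).
 \label{eq:stab-d}
\end{equation}
\end{theorem}

\begin{proof}
Every $w\in\R^d$ satisfies $d_K(P_{[w]},Q_{[w]})\leq2\eps$. By
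Lemma~\ref{lem:KtoF}, $\Delta:=\Delta(P,Q)\leq C\eps\log(e/\eps)$.

Fix $t\in\R^d$ and let $a=\max(|\varphi_P(t)|,|\varphi_Q(t)|)$. If
$a\leq2\Delta$, then $|\varphi_{P^u}(t)-\varphi_{Q^u}(t)|\leq4\Delta^u$.
Suppose that $a>2\Delta$. The modulus
$|\varphi_{P_\nu}(rt)|=\exp(-\frac12\int\log(1+r^2\ip st^2)\,\nu(\mathrm ds))$
is nonincreasing in $r\geq0$. So \eqref{eq:log} applies, with $\eta=\Delta/a$,
to the difference of the two exponents along the segment $[0,t]$. Since
$|e^A-e^B|\leq|A-B|\max(|e^A|,|e^B|)$, we obtain
$|\varphi_{P^u}(t)-\varphi_{Q^u}(t)|\leq2\Delta a^{u-1}\leq2\Delta^u$.
This proves the first inequality. The second follows from
Lemma~\ref{lem:FtoK}.
\end{proof}

\subsection{The univariate case}

The last proof takes roots of characteristic functions along a continuous
branch, as \citet{DuvalKappus2017} do. In dimension one, the whole slit plane is
available and the exponent improves from $u$ to $2\gamma(u)$.

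\begin{theorem}[Stability in dimension one]
\label{thm:stab-1}
Let $P_0,P_1\in\Gc_1$ have distribution functions $F_0,F_1$ such that
$\sup|\sqrt{F_0}-\sqrt{F_1}|\leq\eps\leq1$. For all $0<u\leq1$,
\[
 d_K(P_0^u,P_1^u)\leq C\eps^{2\gamma(u)}\log^C(e/\eps).
\]
\end{theorem}

\begin{proof}
Since $2\gamma(u)\leq1$, we may assume that $\ell=\log(1/\eps)$ exceeds any
given absolute constant. Let $\nu_j,\psi_j,L_j,V_j$ be attached to $P_j$. We may
assume that $\nu_0+\nu_1\neq0$. Put
\[
 h=\psi_1-\psi_0,\qquad W=\max(V_0,V_1),\qquad
 \widetilde h(z)=\frac1\eps\int_{1-\eps}^1h(rz)\dd r .
\]
The averaging in $\widetilde h$ removes the logarithmic singularities of $h$ on
the slit. The hypothesis is unchanged if both variables are multiplied by $t>0$,
which replaces $h(z)$ by $h(tz)$.

\step{Step 1: a bound on $h$ in the open half-plane.}
For $x=\Re z>0$, define
\[
 \mathcal E(z)=C_1\,\eps\,\frac{|z|}x\,(1+W(z))^{1/2}e^{W(z)}.
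\]
We claim that, for a suitable absolute constant $C_1$,
\begin{equation}
 \mathcal E(z)\leq1\quad\Longrightarrow\quad|h(z)|\leq\mathcal E(z).
 \label{eq:data}
\end{equation}
Integration by parts gives
\[
 |L_0(z)-L_1(z)|=\Bigl|z\int_0^\infty e^{-zy}(F_0-F_1)(y)\dd y\Bigr|
 \leq\eps|z|\sum_{j=0,1}\int_0^\infty e^{-xy}\sqrt{F_j(y)}\dd y .
\]
Let $0<\theta\leq1/2$ and $r_\pm=2x(1\pm\theta)$. Markov's inequality gives
$F_j(y)\leq\min_\pm e^{r_\pm y}L_j(r_\pm)$. Integrating over $y\in\R$, we get
\[
 \int_0^\infty e^{-xy}\sqrt{F_j(y)}\dd y
 \leq\frac2{\theta x}\bigl(L_j(r_+)L_j(r_-)\bigr)^{1/4}.
\]
By Lemma~\ref{lem:V}(iv),
\[
 \log\frac{L_j(r_+)L_j(r_-)}{L_j(2x)^2}
 =-\int\log\Bigl(1-\theta^2\Bigl(\frac{2sx}{1+2sx}\Bigr)^2\Bigr)\nu_j(\mathrm ds)
 \leq64\,\theta^2V_j(z).
\]
Choose $\theta=\frac12(1+W(z))^{-1/2}$ and recall that
$L_j(2x)^{1/2}=|L_j(z)|e^{V_j(z)}$. For $C_1$ large enough,
\[
 |L_0(z)-L_1(z)|\leq\tfrac12\mathcal E(z)\max(|L_0(z)|,|L_1(z)|).
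\]
As $\mathcal E$ is nondecreasing along rays, \eqref{eq:log} gives
\eqref{eq:data}.

\step{Step 2: an a priori bound on the slit plane.}
Let $t>0$ satisfy $W(\im t)\leq2\ell$ and $|h(t/2)|\leq1$. We claim that
\begin{align}
 |h(tz)|&\leq C\ell\,(1+|z|)^2&&\text{for }|\arg z|\leq3\pi/4,
 \label{eq:apriori1}\\
 |\widetilde h(tz)|&\leq C\ell^2(1+|z|)^2&&\text{for }z\in\Omega .
 \label{eq:apriori2}
\end{align}
Rescale so that $t=1$. Then $\int\log(1+s^2)\,(\nu_0+\nu_1)(\mathrm ds)\leq8\ell$.
For some real $\beta$,
\[
 h(z)=\beta z+\int k_s(z)\,(\nu_1-\nu_0)(\mathrm ds),\qquad
 k_s(z)=\log(1+sz)-sz\,\mathbf 1_{\{s\leq1\}} .
\]
Write $\log^-y=\max(0,-\log y)$. For $z\in\Omega$,
\[
 |k_s(z)|\leq C\log(1+s^2)\,(1+|z|)^2\,\bigl(1+\log^-|1+sz|\bigr).
\]
Indeed, if $s\leq1$ and $s|z|\leq1/2$, then $|k_s(z)|\leq s^2|z|^2$. In the
other cases, use $|\log(1+sz)|\leq\pi+\log(1+s|z|)+\log^-|1+sz|$. Evaluating $h$
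at $1/2$ now shows that $|\beta|\leq C\ell$.

In the sector $|\arg z|\leq3\pi/4$ we have $|1+sz|\geq1/\sqrt2$, which gives
\eqref{eq:apriori1}. For general $z$, the mean of $\log^-|1+srz|$ over
$r\in[1-\eps,1]$ is at most $C\ell$. This is clear if $s|z|\leq1/2$, and
otherwise it follows from $|1+srz|\geq\frac12|r-1/(s|z|)|$. This gives
\eqref{eq:apriori2}.

\step{Step 3: the cut-off frequency.}
Consider the sector $\{|\arg z|<3\pi/4,\ 0<|z|<8\}$, slit along $(0,1/2]$. Seen
from a point $z\in\Hp$ off the slit with $0<|z|\leq4$, the slit has harmonic
measure at least some absolute $\omega>0$. Indeed, this harmonic measure is
positive and continuous, tends to $1$ at the slit, and equals
$1-4|\arg z|/(3\pi)+o(1)$ as $z\to0$. Put $A=1+2/\omega$ and define $T>0$ by
\[
 W(\im T)=2\ell-2A\log\ell .
\]
For $0<x\leq T/2$, Lemma~\ref{lem:V}(ii) gives $W(x)\leq\ell-A\log\ell$. By
\eqref{eq:data}, $|h(x)|\leq\ell^{1-A}$ when $\ell$ is large. In particular,
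Step~2 applies to every $t\leq T$. Apply Proposition~\ref{prop:two} to $h(Tz)$
in the slit sector, using \eqref{eq:apriori1}. We get
\begin{equation}
 |h(z)|\leq C\ell\cdot\ell^{(1-A)\omega}\leq1
 \qquad\text{for }z\in\Hp,\ |z|\leq4T .
 \label{eq:hsmall}
\end{equation}
Since $V_1(z)-V_0(z)=\Re h(z)-h(2\Re z)/2$, this gives the first of the
following bounds. The second follows from the first, at $z=\im T$, and
Lemma~\ref{lem:V}(iii). For $z\in\Hp$,
\begin{equation}
 |V_1(z)-V_0(z)|\leq2\ \text{ if }|z|\leq2T,\qquad
 V_0(z)\geq\ell-A\log\ell-1\ \text{ if }|z|\geq2T .
 \label{eq:compare}
\end{equation}
For $t\geq T$ and $j=0,1$, we have $V_j(\im t)\geq2\ell-2A\log\ell-2$. As
$\gamma(u)\leq u$, it follows that
\begin{equation}
 |\varphi_{P_j^u}(t)|\leq C\ell^C\eps^{2u}\leq C\ell^C\eps^{2\gamma(u)}
 \qquad\text{for }t\geq T.
 \label{eq:high}
\end{equation}

\step{Step 4: a function of $\mathcal B$ with small norm.}
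Fix $0<t\leq T$, and rescale so that $t=1\leq T$. We have
$|1+\sqrt z|^2\geq1+|z|$ on $\Omega$. By \eqref{eq:apriori2}, for some absolute
$C_2\geq1$,
\[
 f(z)=\frac{\widetilde h(z)}{C_2\,\ell^2(1+\sqrt z)^4}
\]
belongs to $\mathcal B$. We claim that
\begin{equation}
 |f(z)|\leq C\ell^C\eps\,e^{V_0(z)}\qquad\text{for all }z\in\Hp\setminus\{0\}.
 \label{eq:norm}
\end{equation}
If $V_0(z)\geq\ell$ or $|z|\geq2T$, this follows from $|f|\leq1$ and
\eqref{eq:compare}. So let $V_0(z)\leq\ell$ and $|z|\leq2T$.

Suppose first that $\Re z\geq|z|/(3\ell^2)$. By \eqref{eq:compare},
$\mathcal E(z)\leq C\ell^{5/2}\eps e^{V_0(z)}$. If $\mathcal E(z)\leq1$, then
$|f(z)|\leq|\widetilde h(z)|\leq\mathcal E(z)$ by \eqref{eq:data} and the
monotonicity of $\mathcal E$. Otherwise $|f(z)|\leq1\leq\mathcal E(z)$. Hence
\eqref{eq:norm} holds throughout the sector $\Re z\geq|z|/(3\ell^2)$.

For the remaining $z$, put $r=|z|/\ell$. Consider the closed discs with centre
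$z+r$ and radii $r(1-1/\ell)$, $r$ and $er$. A point $z'$ of the smallest disc
satisfies
\[
 \Re z'\geq\Re z+|z|/\ell^2,\qquad|z'|\leq(1+2/\ell)|z| .
\]
So $z'$ lies in the sector just treated, and $V_0(z')\leq V_0(z)+8$ by
Lemma~\ref{lem:V}(i). On this disc, therefore,
$|f|\leq B:=\min(1,C\ell^C\eps e^{V_0(z)})$, where $B\geq\eps$. The largest disc
lies in $\Omega$, where $|f|\leq1$. The point $z$ is on the middle circle, so
Hadamard's three-circles theorem gives $|f(z)|\leq B^{1-2/\ell}\leq e^2B$. This
proves \eqref{eq:norm}.

\step{Step 5: conclusion.}
By \eqref{eq:norm} and \eqref{eq:weighted},
$|\widetilde h(\im)|e^{-uV_0(\im)}\leq C\ell^C\eps^{2\gamma(u)}$. Cauchy's
estimate and \eqref{eq:apriori1} give $|h(\im)-\widetilde h(\im)|\leq C\ell\eps$.
Since $|h(\im)|\leq1$ by \eqref{eq:hsmall},
\[
 |e^{-u\psi_0(\im)}-e^{-u\psi_1(\im)}|\leq e\,|h(\im)|\,e^{-uV_0(\im)}
 \leq C\ell^C\eps^{2\gamma(u)} .
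\]
Before rescaling, this is a bound at any frequency $t\leq T$. Together with
\eqref{eq:high} and complex conjugation, it gives
$\Delta(P_0^u,P_1^u)\leq C\ell^C\eps^{2\gamma(u)}$. Lemma~\ref{lem:FtoK} ends
the proof.
\end{proof}

% =====================================================================
\section{Minimax rates for MGGC}
\label{sec:minimax}
% =====================================================================

\subsection{The estimator}

\begin{definition}[Minimum distance fit]
Let $\mathcal C$ be the countable family of finite gamma convolutions whose
shapes are rational and whose atoms are rational linear combinations of
$X_1,\dots,X_N$ lying in $\Rp^d$. Enumerate it through these rational
parameters. The estimator $\widehat P$ is the first element such that
\[
 D(P_N,\widehat P)\leq\inf_{Q\in\mathcal C}D(P_N,Q)+N^{-1/2}.
\]
The $u$-piece is estimated by $\widehat P^{\,u}$, that is, by multiplying the
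fitted shapes by $u$.
\end{definition}

\begin{proposition}
\label{prop:fit}
Let $P\in\Gc_d$ and $N\geq d$. With probability at least $1-2d/N$,
\[
 D(\widehat P,P)\leq\eps_N:=\min\bigl(1,\,C\sqrt{(d/N)\log(eN/d)}\bigr).
\]
\end{proposition}

\begin{proof}
Let $E$ be the linear span of the support of the Thorin measure of $P$. The law
$P$ is carried by $E$. If $w$ is not orthogonal to $E$, then
$\varphi_P(tw)\to0$ as $t\to\infty$, so $P_{[w]}$ has no atom. Hence $P$ charges
no affine hyperplane of $E$, and the sample spans $E$ almost surely. The atoms
allowed in $\mathcal C$ are then dense in the cone $E\cap\Rp^d$, which has
nonempty interior in $E$. So $P$ is a weak limit of elements of $\mathcal C$.
Weak convergence to a law that charges no hyperplane is uniform over half-spaces
\citep{RangaRao1962}. Applying this in $E$ gives
$\inf_{Q\in\mathcal C}D(Q,P)=0$. Therefore
$D(\widehat P,P)\leq2D(P_N,P)+N^{-1/2}$, and Proposition~\ref{prop:vc} applies.
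\end{proof}

\subsection{Theoretical guarantees}

\paragraph{Scope.}
Both theorems concern the whole class $\Gc_d$ and the same fit $\widehat P$,
which does not depend on $u$. The case $d=1$ is covered by the first one.

\begin{theorem}[Minimax rate for portfolios]
\label{thm:portfolio}
\leavevmode
\begin{enumerate}[label=(\alph*)]
\item There are absolute constants $c,C$ such that, for all $N\geq d\geq1$ and
$0<u\leq1$,
\[
 c\Bigl(\frac dN\Bigr)^{u}\leq R^+_{N,d}(u)
 \leq\sup_{P\in\Gc_d}\E\,d_+(\widehat P^{\,u},P^u)
 \leq C\Bigl(\frac dN\Bigr)^{\gamma(u)}\log^C\frac{eN}d .
\]
For $u\leq1/4$, the two sides agree up to the logarithmic factor.
\item For every fixed $d\geq1$ and $0<u\leq1$,
\[
 R^+_{N,d}(u)=N^{-\gamma(u)+o(1)}\qquad\text{as }N\to\infty .
\]
\item Along any sequence of triples $(N,d,u)$ with $N\geq d$, we have
$R^+_{N,d}(u)\to0$ if and only if $u\log(N/d)\to\infty$.
\end{enumerate}
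\end{theorem}

\begin{theorem}[Minimax rate for the joint law]
\label{thm:joint}
Let $N\geq d\geq2$, $0<u\leq1$ and $\eta>0$. Then
\[
 c_{u,\eta}\,N^{-u/2-\eta}\leq R^K_{N,d}(u)
 \leq\sup_{P\in\Gc_d}\E\,d_K(\widehat P^{\,u},P^u)
 \leq C_d\,N^{-u/2}\log^{d+2}(eN).
\]
\end{theorem}

\begin{proof}[Proof of the upper bounds]
The losses are at most $1$, so the exceptional event of
Proposition~\ref{prop:fit} contributes at most $2d/N$. Outside this event,
Theorem~\ref{thm:stab-1} applies to $\widehat P_{[w]}$ and $P_{[w]}$ for all
$w\in\Rp^d$ at once, with $\eps=\eps_N$. This gives the upper bounds in (a) and
(b). Theorem~\ref{thm:stab-d} gives the upper bound in Theorem~\ref{thm:joint}.

For (c), the first inequality in \eqref{eq:stab-d} gives
$\Delta(\widehat P^{\,u},P^u)\leq C(d/N)^{u/3}$. Applying Lemma~\ref{lem:FtoK}
to each portfolio, we get $R^+_{N,d}(u)\leq C(d/N)^{u/4}$. Statement (c) follows
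from this and from the lower bound in (a).
\end{proof}

The three lower bounds are proved in the next three subsections.

\subsection{Optimality of the division exponent}

We turn any admissible pair $(\nu,f)$ in \eqref{eq:gamma} into two laws of
$\Gc_1$ that are hard to distinguish. The idea is to pass to $(n\nu,f^n)$, and
to use $f^n$ to perturb a stable component.

\begin{proof}[Proof of the lower bound in Theorem~\ref{thm:portfolio}(b)]
It suffices to treat $d=1$, since the other coordinates can be set to zero.

\step{Step 1: regularisation of $f$.}
Let $(\nu,f)$ be admissible in \eqref{eq:gamma}, with $f(\im)\neq0$, and put
\[
 a=-\log\|f\|_\nu,\qquad b=uV_\nu(\im)-\log|f(\im)| .
\]
For small $\theta>0$, the function $f_\theta(z)=f(z^{1-\theta})$ lies in
$\mathcal B$. On $\Hp$ we have $|f|\leq e^{\min(V_\nu,a)-a}$. The function
$\min(V_\nu,a)$ is continuous on $\Hp$ and constant outside a compact set. So
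$\limsup_{\theta\to0}\|f_\theta\|_\nu\leq\|f\|_\nu$, while
$f_\theta(\im)\to f(\im)$.

The infimum in \eqref{eq:gamma} may therefore be restricted to functions that
extend, with modulus at most $1$, to a sector $|\arg z|<\pi+\theta$ on the
Riemann surface of the logarithm. Fix such a pair. It is enough to prove that
$R^+_{N,1}(u)\geq N^{-b/(2a)-o(1)}$. In the rest of this proof, constants may
depend on $\nu$, $f$ and $u$. Cauchy's estimate in the variable $\log z$ gives
\begin{equation}
 |z\,(f^n)'(z)|\leq C\qquad\text{for all $n\geq1$ and $|\arg z|\leq\pi$.}
 \label{eq:cauchy}
\end{equation}

\step{Step 2: two laws in $\Gc_1$.}
Let $\Psi_n(z)=z^{2/3}(1+\kappa f(z)^n)$. By \eqref{eq:cauchy}, we can fix
$\kappa\in(0,1/4]$, independent of $n$, such that
\[
 \Psi_n'(z)=\tfrac23z^{-1/3}(1+e_n(z)),\qquad|e_n(z)|\leq\tfrac12
 \quad\text{for }|\arg z|\leq\pi .
\]
On the upper edge of the slit, the argument of $\Psi_n'$ lies in
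$[-\pi/2,-\pi/6]$. Hence $\varrho_n(y)=-\pi^{-1}\Im\Psi_n'(-y+\im0)$ satisfies
$0<\varrho_n(y)\leq y^{-1/3}$. Cauchy's formula on a keyhole contour gives
$\Psi_n'(z)=\int_0^\infty\varrho_n(y)(y+z)^{-1}\dd y$, and so
\[
 \Psi_n(z)=\int_0^\infty\log(1+z/y)\,\varrho_n(y)\dd y .
\]
Thus $\Psi_n$ is the Laplace exponent of a law in $\Gc_1$. The same argument
with $\kappa=0$ applies to $z^{2/3}$. Define $P_0,P_1\in\Gc_1$ by
\[
 L_0(z)=\exp\bigl(-n\psi_\nu(z)-z^{2/3}\bigr),\qquad
 L_1(z)=\exp\bigl(-n\psi_\nu(z)-\Psi_n(z)\bigr).
\]

\step{Step 3: the densities are close.}
Let $z\in\Hp$ and $x=\Re z$. We have $\Re z^{2/3}\geq|z|^{2/3}/2$ and
$|f(z)|e^{-\Re\psi_\nu(z)}\leq e^{-a-\psi_\nu(2x)/2}$. Therefore
\[
 |L_1(z)-L_0(z)|\leq e^{-na-n\psi_\nu(2x)/2}\,|z|^{2/3}e^{-|z|^{2/3}/4}.
\]
Invert the Laplace transform on the line $\Re z=x$ and optimise over $x\geq0$.
The densities $p_0,p_1$ then satisfy
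\begin{equation}
 (p_1-p_0)^2(y)\leq Ce^{-2na-nI(y/n)},\qquad
 I(y)=\sup_{x\geq0}\bigl(\psi_\nu(x)-xy\bigr).
 \label{eq:pointwise}
\end{equation}
Next, $|\psi_\nu'(\im t)|\leq C(1+1/|t|)$. Using this and \eqref{eq:cauchy} with
$n=1$, we get
\[
 \Bigl|\frac{\mathrm d}{\mathrm dt}(L_1-L_0)(\im t)\Bigr|
 \leq Cn\,e^{-na}\,|t|^{-1/3}(1+|t|)\,e^{-|t|^{2/3}/4}.
\]
The right-hand side is square integrable, and $L_1-L_0$ is continuous at $0$. By
Plancherel's theorem,
\begin{equation}
 \int y^2(p_1-p_0)^2(y)\dd y\leq Cn^2e^{-2na}.
 \label{eq:plancherel}
\end{equation}

\step{Step 4: the Hellinger distance.}
Let $S_n$ be the sum of $n$ independent variables with law $P_\nu$. The function
$I$ is finite, continuous and nonincreasing on $(0,\infty)$, with
$I(0+)=\infty$ and $I(\infty)=0$. Cram\'er's theorem on the line needs no moment
assumption \citep[Corollary~2.2.19]{DemboZeitouni1998}. It gives
\[
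 -\tfrac1n\log\Prob(S_n\leq ny)\longrightarrow I(y)\qquad\text{for every }y>0.
\]
By monotonicity, the convergence is uniform on every closed half-line contained
in $(0,\infty)$.

Choose $y_0>0$ with $I(y_0)\geq2a$. Chernoff's bound gives
$P_j([0,ny_0])\leq\Prob(S_n\leq ny_0)\leq e^{-2na}$. The positive $2/3$-stable
density is at least $cy^{-5/3}$ for $y\geq1$ \citep[Section~14]{Sato1999}.
Hence, uniformly in $y\geq ny_0$,
\[
 p_0(y)\geq c\,y^{-5/3}\,\Prob(S_n\leq y-1)\geq y^{-5/3}e^{-nI(y/n)-o(n)}.
\]
Fix $y_1>y_0$. We use \eqref{eq:pointwise} on $[ny_0,ny_1]$ and
\eqref{eq:plancherel} on $[ny_1,\infty)$, and obtain
\[
 d_H^2(P_0,P_1)\leq2e^{-2na}+\int_{ny_0}^\infty\frac{(p_1-p_0)^2}{p_0}
 \leq e^{-2na+nI(y_1)+o(n)} .
\]
As $y_1$ is arbitrary, $d_H^2(P_0,P_1)\leq e^{-2na+o(n)}$.

\step{Step 5: the pieces are far apart.}
At $z=\im$, the Laplace transforms of $P_0^u$ and $P_1^u$ differ in modulus by
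\[
 e^{-unV_\nu(\im)-u/2}\,
 \bigl|\exp\bigl(-u\kappa\,\im^{2/3}f(\im)^n\bigr)-1\bigr|\geq ce^{-nb}.
\]
Lemma~\ref{lem:KtoF} gives $d_K(P_0^u,P_1^u)\geq e^{-nb-o(n)}$. Fix $\eta>0$ and
take $n=\lceil(1+\eta)(\log N)/(2a)\rceil$. Then $Nd_H^2(P_0,P_1)\to0$, and
Proposition~\ref{prop:assouad} with $k=1$ gives
$R^+_{N,1}(u)\geq N^{-(1+\eta)b/(2a)-o(1)}$. Let $\eta\to0$.
\end{proof}

\subsection{Dependence on the dimension}

We add to a $d$-parameter model a very large component of very small Thorin
mass. It hides the model in all but a fraction $p$ of the observations, whereas
the model remains visible in a fraction $p^u$ of the pieces.

\begin{proof}[Proof of the lower bound in Theorem~\ref{thm:portfolio}(a)]
\leavevmode
\step{Step 1: construction.}
For $\theta\in\{0,1\}^d$, let $Y^\theta$ have independent gamma coordinates with
shape $1/u$ and scales $1+\theta_j/\sqrt d$. Put $p=ud/(4N)$. For $\eta>0$, put
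$S=p^{-1/\eta}$. Let $J_1>J_2>\cdots$ be the points of a Poisson process with
intensity $\eta r^{-1}e^{-r}\dd r$ on $(0,\infty)$. Let $U_1,U_2,\dots$ be
uniform on $[1,2]^d$. All these objects are independent. The vector
\[
 Z=S\sum_iJ_iU_i
\]
is an MGGC whose Thorin measure is $\eta$ times the law of $SU_1$. Let
$P_\theta\in\Gc_d$ be the law of $Y^\theta+Z$. We let $\eta\to0$, with $N$, $d$
and $u$ fixed.

\step{Step 2: neighbouring laws are close.}
Let $\|\theta-\theta'\|_1=1$. The Kullback--Leibler divergence between the laws
of $Y^\theta$ and $Y^{\theta'}$ is at most $1/(2ud)$. For every fixed $K>0$,
\[
 \Prob(SJ_1\leq K)=\exp\Bigl(-\eta\int_{K/S}^\infty\frac{e^{-r}}r\dd r\Bigr)
 \longrightarrow p .
\]
Condition on all the $J_i$ and on $(U_i)_{i\geq2}$. On the event $SJ_1>K$, the
law of $Y^\theta+SJ_1U_1$ is within $\E\|Y^\theta\|_1/K$ in total variation of
the law of $SJ_1U_1$. The same holds for $\theta'$. By convexity,
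\[
 d_H^2(P_\theta,P_{\theta'})\leq\frac{\Prob(SJ_1\leq K)}{2ud}+\frac{C_{d,u}}K .
\]
We have $Np/(2ud)=1/8$. Taking $K$ large and then $\eta$ small, we get
$Nd_H^2(P_\theta,P_{\theta'})\leq1/4$.

\step{Step 3: the pieces are far apart.}
For the $u$-piece of $Z$, the sum of the Poisson points is a
$\Gamma(u\eta,1)$ variable $G$, and $\Prob(SG\leq K)\to p^u$ for every $K>0$.
Each coordinate of this piece lies between $SG$ and $2SG$. Hence, for
$w\in\Rp^d\setminus\{0\}$ and $y\in\R$,
\[
 P_\theta^u(\ip wX\leq y)\longrightarrow
 p^u\,\Prob\Bigl(\sum_jw_j(1+\theta_j/\sqrt d)E_j\leq y\Bigr),
\]
where the $E_j$ are independent standard exponential variables.

Let $\theta\neq\theta'$. There is a set of $k\geq\|\theta-\theta'\|_1/2$
coordinates on which one of them equals $1$ and the other equals $0$. Take for
$w$ its indicator vector, and take $y=k(1+1/\sqrt d)$. The two limits differ by
$p^u$ times the $\Gamma(k,1)$ probability of $(k,k+k/\sqrt d]$. The
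$\Gamma(k,1)$ density is at least $c/\sqrt k$ on $[k,k+\sqrt k]$, so this
probability is at least $c\sqrt{k/d}\geq ck/d$. There are finitely many pairs
$\theta,\theta'$. For $\eta$ small, all of them satisfy
\[
 d_+(P_\theta^u,P_{\theta'}^u)\geq c\,p^u\,\|\theta-\theta'\|_1/d .
\]
Proposition~\ref{prop:assouad} gives $R^+_{N,d}(u)\geq cp^u$. Finally,
$(u/4)^u$ is bounded below on $(0,1]$.
\end{proof}

\subsection{The cost of dependence}

In dimension two, a common factor creates a singularity along the diagonal,
which lies inside the support. A small perturbation of that singularity is hard
to detect, because the density there is not small. We build the perturbation by
matching moments, a standard device for mixtures \citep{WuYang2020}.

\begin{proof}[Proof of the lower bound in Theorem~\ref{thm:joint}]
It suffices to treat $d=2$. Fix an integer $\tau\geq2$ and put $k=2\tau-2$.
Constants may depend on $\tau$ and $u$.

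\step{Step 1: the base law.}
Let $Y_0\sim\Gamma(3\tau,1/2)$ and $Y_1,Y_2\sim\Gamma(\tau,1)$ be independent,
the second parameter being the scale. Write $x_-=\min(x_1,x_2)$ and
$x_+=\max(x_1,x_2)$. The vector $X=(Y_0+Y_1,Y_0+Y_2)$ has density
\[
 p(x)=c\,e^{-x_1-x_2}B(x),\qquad
 B(x)=\int_0^{x_-}y^{3\tau-1}(x_1-y)^{\tau-1}(x_2-y)^{\tau-1}\dd y
\]
on the positive quadrant. Its characteristic function is bounded by
\[
 C(1+|t_1+t_2|)^{-3\tau}(1+|t_1|)^{-\tau}(1+|t_2|)^{-\tau}
 \leq C(1+|t_1+t_2|)^{-2\tau}(1+|t_1|)^{-2\tau}.
\]
So the derivatives $\partial_1^jp$, $j\leq k$, are bounded and continuous on
$\R^2$.

On each side of the diagonal, $B$ is a homogeneous polynomial of degree
$5\tau-2$ divisible by $x_-^{4\tau-1}$. Restricting the integral to
$y\leq x_-/2$ shows that $B\geq c\,x_-^{4\tau-1}x_+^{\tau-1}$. Hence
$|\partial_1^jB|\leq Cx_-^{-j}B$, and $|\partial_1^kp|\leq C(1+x_-^{-k})p$. Each
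$2X_j$ is at least $2Y_0+Y_j\sim\Gamma(4\tau,1)$, and $2k<4\tau$. Therefore
\begin{equation}
 \int\frac{(\partial_1^kp)^2}p<\infty .
 \label{eq:fisher}
\end{equation}

\step{Step 2: the perturbation.}
Choose distinct, finitely supported probability measures $\rho_0,\rho_1$ on
$[1,3/2]$ with the same moments up to order $k-1$. The normalised positive and
negative parts of a $k$-th finite difference will do. Let $Z_j\sim P_{\rho_j}$.
The cumulants of $Z_j$ are $(r-1)!\int s^r\rho_j(\mathrm ds)$, so $Z_0$ and
$Z_1$ have the same moments up to order $k-1$.

A sum of independent gamma variables of unit scale is independent of their
proportions. Hence $Z_j=EM_j$ in law, with $E$ standard exponential and
independent of $M_j\in[1,3/2]$. The moments of $M_0$ and $M_1$ also agree up to
order $k-1$. The density of $Z_j$ is
$q_j(y)=\E[M_j^{-1}e^{-y/M_j}]\geq\frac23e^{-y}$. Put
\[
 K(y)=(-1)^k\bigl(\E[M_1^{k-1}e^{-y/M_1}]-\E[M_0^{k-1}e^{-y/M_0}]\bigr).
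\]
Then $K^{(k)}=q_1-q_0$, and $K^{(j)}(0)=0$ for $j<k$. Also
$|K(y)|\leq Ce^{-2y/3}$, so $\int_0^\infty K^2/q_0<\infty$.

For $\sigma>0$, let $P_j$ be the law of $X+\sigma Z_je_1$, where $e_1=(1,0)$ and
$Z_j$ is independent of $X$. It is a finite gamma convolution. Integrating by
parts $k$ times, we see that the densities satisfy
\[
 (p_1-p_0)(x)=\sigma^k\int_0^\infty(\partial_1^kp)(x-\sigma ye_1)K(y)\dd y .
\]
Since $p_0(x)=\int_0^\infty p(x-\sigma ye_1)q_0(y)\dd y$, the Cauchy--Schwarz
inequality and \eqref{eq:fisher} give
\[
 d_H^2(P_0,P_1)\leq\int\frac{(p_1-p_0)^2}{p_0}
 \leq\sigma^{2k}\int\frac{(\partial_1^kp)^2}p\int_0^\infty\frac{K^2}{q_0}
 \leq C\sigma^{4\tau-4}.
\]

\step{Step 3: the pieces are far apart.}
As $\rho_0\neq\rho_1$, there is $t>0$ with
$L_{u\rho_0}(\im t)\neq L_{u\rho_1}(\im t)$. At
$z=(1+\im t/\sigma,\,1-\im t/\sigma)$, the Laplace transform of $P_j^u$ equals
\[
 2^{-3\tau u}\,|2+\im t/\sigma|^{-2\tau u}\,L_{u\rho_j}(\sigma+\im t).
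\]
It also equals $z_1z_2\int_{\Rp^2}e^{-\ip zx}P_j^u(X\leq x)\dd x$. So the two
transforms differ by at most $|z_1z_2|\,d_K(P_0^u,P_1^u)$. For small $\sigma$,
this gives $d_K(P_0^u,P_1^u)\geq c\sigma^{2\tau u+2}$. Take
$\sigma=cN^{-1/(4\tau-4)}$ with $c$ small. By Proposition~\ref{prop:assouad},
\[
 R^K_{N,2}(u)\geq cN^{-(\tau u+1)/(2\tau-2)} .
\]
The ratio $(\tau u+1)/(2\tau-2)$ tends to $u/2$ as $\tau\to\infty$.
\end{proof}

% =====================================================================
\section{Applications to the division of losses}
\label{sec:applications}
% =====================================================================

\subsection{Infinite divisibility alone is not enough}

Every infinitely divisible law has a $u$-piece, obtained by multiplying its
L\'evy exponent by $u$. The next result shows what is gained by working in the
Thorin class.

\begin{proposition}[No polynomial rate for infinitely divisible laws]
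\label{prop:id}
Let $\mathcal I$ be the set of infinitely divisible laws on $\Rp$. For every
$0<u<1$ and $\eta>0$,
\[
 \inf_{\widehat Q}\sup_{P\in\mathcal I}\E\,d_K(\widehat Q,P^u)
 \geq c_{u,\eta}N^{-\eta}.
\]
\end{proposition}

\begin{proof}
Fix $k\geq2$; constants may depend on $k$ and $u$. Write the Taylor polynomial
of degree $k$ of $\log\zeta$ at $1$ as $g(\zeta)=\sum_{j=1}^kb_j(\zeta^j-1)$.
For large $\lambda$, put $G(\zeta)=\exp(\lambda\sum_{j=1}^k(\zeta^j-1))$. Let
$P_0$ and $P_1$ have probability generating functions $\zeta G(\zeta)$ and
$e^{g(\zeta)}G(\zeta)$. The first is a compound Poisson law shifted by $1$. The
second is compound Poisson, because $\lambda+b_j>0$.

For $\zeta=e^{\im t}$ with $|t|\leq\pi$, the generating functions differ by at
most $C|t|^{k+1}e^{-c\lambda t^2}$. So the point masses of $P_0$ and $P_1$
differ by at most $C\lambda^{-(k+1)/2}$. By Chernoff's bound, both laws give
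mass at most $e^{-\lambda}$ to $(C\lambda,\infty)$. Hence
$d_H^2(P_0,P_1)\leq C\lambda^{-(k-1)/2}$.

The piece $P_0^u$ is carried by $u+\mathbb Z$. The piece $P_1^u$ is carried by
$\mathbb Z$ and has variance at most $C\lambda$, so it has an atom of mass at
least $c\lambda^{-1/2}$. Thus $d_K(P_0^u,P_1^u)\geq c\lambda^{-1/2}$. Take
$\lambda=CN^{2/(k-1)}$ and apply Proposition~\ref{prop:assouad}. The risk is at
least $cN^{-1/(k-1)}$, and $k$ is arbitrary.
\end{proof}

\subsection{Splitting a yearly loss}

The table gives the minimax exponents for a division into $m$ pieces.
\begin{center}
\begin{tabular}{l|cccc}
 & $m=2$ & $m=3$ & $m=4$ & $m=12$\\ \hline
MGGC, all portfolios & in $[1/3,\,2^{-6/5}]$ & in $[5/18,\,1/3]$ & $1/4$ & $1/12$\\
MGGC, joint law, $d\geq2$ & $1/4$ & $1/6$ & $1/8$ & $1/24$\\
Infinitely divisible laws & $0$ & $0$ & $0$ & $0$
\end{tabular}
\end{center}
Since $2^{-6/5}<1/2$, the formula $1/m$ for portfolios fails when $m=2$.

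\begin{remark}[An error bound for other fits]
Theorems~\ref{thm:stab-d} and~\ref{thm:stab-1} apply to any fitted law
$Q\in\Gc_d$, such as the Stein estimator of \citet{GMM2026} or the Laguerre
estimator of \citet{LMMR2021}. On the event of Proposition~\ref{prop:vc}, they
hold with
\[
 \eps=\min\bigl(1,\ D(P_N,Q)+C\sqrt{(d/N)\log(eN/d)}\bigr).
\]
This number depends only on the data and on the fit. It bounds the error on all
the pieces at once.
\end{remark}

\begin{remark}[What is not proved]
For $1/4<u<1$, the minimax exponent is exactly \eqref{eq:gamma}, but we have no
closed form for it, and the matching lower bound is proved for fixed $d$ only.
We also make no claim about the cost of computing $\widehat P$.
\end{remark}

% =====================================================================
% =====================================================================
\appendix
\refstepcounter{section}
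\renewcommand{\thesubsection}{\thesection-\arabic{subsection}}
\section*{Appendix}

\subsection{Proof of Lemma~\ref{lem:KtoF}}
\label{app:KtoF}

The two projected laws have characteristic functions
\[
 \varphi_j(\xi)=\exp\Bigl(-\int_\R\log(1-\im s\xi)\,\nu_j(\mathrm ds)\Bigr),
 \qquad j=0,1,
\]
where $\nu_j$ is a positive measure on $\R\setminus\{0\}$ that integrates
$\log(1+|s|)$. By scaling and conjugation, it suffices to bound
$|\varphi_0(1)-\varphi_1(1)|$. We show that the part of each law with
frequencies near $1$ lives on a short interval.

\paragraph{A bounded holomorphic extension.}
Put
\[
 m_j=\int\frac s{1+s^2}\,\nu_j(\mathrm ds),\qquad
 M_j=\int\frac{s^2}{1+s^2}\,\nu_j(\mathrm ds),\qquad
 g_j(\xi)=e^{-\im m_j\xi}\varphi_j(\xi).
\]
The function $g_j$ is holomorphic on $\Re\xi>0$, and
\[
 (\log g_j)'(\xi)=\im\int\frac{s^2}{1+s^2}\,
 \frac{s+\im\xi}{1-\im s\xi}\,\nu_j(\mathrm ds).
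\]
For $|\xi-1|\leq1/2$, we have $|s+\im\xi|\leq\frac32\sqrt{1+s^2}$ and
$|1-\im s\xi|\geq\frac12\sqrt{1+s^2}$. So $|(\log g_j)'|\leq3M_j$ on that disc.
Also $\log|g_j(1)|=-\frac12\int\log(1+s^2)\,\nu_j(\mathrm ds)\leq-M_j/2$. Hence
$|g_j|\leq1$ on the disc $|\xi-1|\leq1/6$, whatever $\nu_j$ is. By Cauchy's
estimate, $|g_j^{(r)}(\xi)|\leq12^r\,r!$ for $|\xi-1|\leq1/12$.

\paragraph{Localisation.}
Let $n=1+\lceil\log(e/\delta)\rceil$. We use the classical cut-off obtained by
repeated averaging \citep[Section~1.3]{Hormander1990}. Fix a smooth function
$\chi_0\colon\R\to[0,1]$ that equals $1$ for $|\xi-1|\leq1/36$ and $0$ for
$|\xi-1|\geq1/18$. Let $\chi$ be its convolution with $n$ copies of the uniform
density on $[-1/(36n),1/(36n)]$. Then $\chi(1)=1$, the function $\chi$ vanishes
for $|\xi-1|\geq1/12$, $|\chi'|\leq C$, and $|\chi^{(r)}|\leq(36n)^r$ for
$r\leq n$. Leibniz's rule gives $|(g_j\chi)^{(n)}|\leq(48n)^n$.

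Let $q_j(x)=\frac1{2\pi}\int e^{-\im\xi x}\varphi_j(\xi)\chi(\xi)\dd\xi$.
Integrating by parts $n$ times gives $|q_j(x)|\leq(48n/|x-m_j|)^n$. Therefore
\[
 \int_{|x-m_j|>48en}|q_j(x)|\dd x\leq Ce^{-n}\leq C\delta .
\]

\paragraph{Conclusion.}
Let $k(x)=\frac1{2\pi}\int e^{-\im\xi x}\chi(\xi)\dd\xi$. The function
$\xi\chi(\xi)$ and its derivative are bounded in $L^2$, uniformly in $n$. So
$\|k'\|_{L^1}\leq C$, by the Cauchy--Schwarz inequality and Plancherel's
theorem. If $F_0,F_1$ are the two distribution functions, then
$q_0-q_1=k'*(F_0-F_1)$. Hence $|q_0-q_1|\leq C\delta$ everywhere. We use this
bound on the two intervals $|x-m_j|\leq48en$, and the previous one outside them:
\[
 |\varphi_0(1)-\varphi_1(1)|=\Bigl|\int e^{\im x}(q_0-q_1)(x)\dd x\Bigr|
 \leq Cn\delta .
\]
This proves the lemma. \qed

\subsection{Proof of Lemma~\ref{lem:FtoK}}
\label{app:FtoK}

\paragraph{Log-concavity.}
Every law in $\Gc_1$ has a log-concave distribution function. For a gamma law
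this holds because its density is log-concave when the shape is at least $1$,
and decreasing otherwise. The property is preserved by convolution: this is the
closure of the laws with increasing hazard rate \citep{BMP1963}, applied to the
reflected variables. It is also preserved by weak limits. Note also that a law
in $\Gc_1$ other than $\delta_0$ has no atom, since its characteristic function
tends to $0$.

\paragraph{Smoothing an orthant.}
We may assume that $0<\eta\leq1/2$. By symmetry and right-continuity, it
suffices to bound $P(X\leq x)-Q(X\leq x)$ from above when all $x_j>0$. Let $F_j$
be the $j$-th marginal distribution function of $P$. If $F_j(x_j)\leq\eta$ for
some $j$, there is nothing to prove. Otherwise we construct functions $g_j$ such
that
\begin{equation}
 0\leq g_j\leq\mathbf 1_{(-\infty,x_j]},\qquad
 F_j(x_j)-\E_Pg_j(X_j)\leq\eta\log(e/\eta),\qquad
 \|\widehat g_j\|_{L^1}\leq C\log(e/\eta).
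 \label{eq:trapezoid}
\end{equation}

If $X_j=0$ under $P$, take $g_j(y)=(1-|y|/x_j)_+$. Otherwise choose $r>0$ with
$F_j(x_j-r)=\eta$. By log-concavity,
\[
 F_j(x_j-\eta r)\geq F_j(x_j)^{1-\eta}\eta^\eta\geq F_j(x_j)-\eta\log(1/\eta).
\]
Let $g_j$ be the trapezoid that equals $1$ on $[x_j-r,\,x_j-\eta r]$ and
vanishes outside $[x_j-r-\eta r,\,x_j]$. The first two conditions in
\eqref{eq:trapezoid} hold. The function $g_j$ is the convolution of the
indicator of an interval of length $r$ with a uniform density on an interval of
length $\eta r$. So
\[
 |\widehat g_j(t)|\leq\min\Bigl(r,\ \frac2{|t|},\ \frac4{\eta rt^2}\Bigr),
\]
which gives the third condition.

\paragraph{Conclusion.}
Put $g(y)=\prod_jg_j(y_j)$. By Fourier inversion,
$|\E_Pg-\E_Qg|\leq\eta\,(C\log(e/\eta))^d$. By \eqref{eq:trapezoid},
\[
 P(X\leq x)\leq\E_Pg+d\,\eta\log(e/\eta),\qquad\E_Qg\leq Q(X\leq x).
\]
These three inequalities prove the lemma. \qed

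\end{document}
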